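\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}\def\bC{\mathbb{C}}\def\bE{\mathbb{E}}\def\idI{\mathbb{I}}
\def\calP{\mathcal{P}}\def\calQ{\mathcal{Q}}\def\calO{\mathcal{O}}
\def\bfA{\mathbf{A}}\def\bfB{\mathbf{B}}\def\bfF{\mathbf{F}}\def\bfG{\mathbf{G}}
\def\bfS{\mathbf{S}}\def\bfW{\mathbf{W}}\def\bfY{\mathbf{Y}}
\def\bfd{\mathbf{d}}\def\bfe{\mathbf{e}}\def\bfp{\mathbf{p}}\def\bfu{\mathbf{u}}
\def\bfv{\mathbf{v}}\def\bfw{\mathbf{w}}\def\bfx{\mathbf{x}}\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}\def\bfrho{\boldsymbol{\rho}}\def\eps{\varepsilon}

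\title{Sensitivity Approximation on the Time Grid of an Adaptive Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the time grid that an adaptive solver selects for the state of a parameter-dependent ordinary differential equation (ODE) is also adequate for the sensitivities. At individual parameter values it is known that it need not be. We show that it is adequate on average. Suppose that the model is analytic in the state and the parameters, and one-sided Lipschitz in a complex neighbourhood of its solutions. Suppose that the solver returns a piecewise polynomial of fixed degree whose derivative error and defect are at most $\eps$. The grid may depend on the parameters in any way, subject to a step restriction that does not involve $\eps$. We compute the sensitivities afterwards, on the same grid, by Radau collocation, which sums a discretised Peano-Baker series. We prove that their mean error, under any smooth density on a parameter box, is $\calO(\eps\log^2(1/\eps))$. Only continuity in time is needed. Over this class of models the order is optimal among all methods that sample the model at fixed nodes in each step. Control of the error per step costs at most two more logarithms. If only the accumulated error $\theta$ is controlled, the mean error can be of order $\sqrt\theta$. The main tool is a maximal version of Bernstein's inequality for polynomials bounded on nested sets.
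\end{abstract}

\noindent\textbf{Keywords:} Sensitivity analysis, adaptive time stepping, Peano-Baker series, Bernstein inequality, error analysis

\noindent\textbf{MSC Classification:} 65L05, 65L50, 65L70, 41A17

\section{Introduction}\label{sec:intro}

Calibration and uncertainty quantification of dynamical models require derivatives with respect to the model parameters, usually at a large number of parameter values. We consider models of the form
\begin{equation}\label{eq:ODE}
\begin{cases}
\dot\bfx(t)=f(t,\bfx,\bfp), & t\in[0,T],\\
\bfx(0)=\bfx_0,
\end{cases}
\end{equation}
and their \emph{sensitivity matrix} $\bfS=\partial\bfx/\partial\bfp$.

Eriksson, Kramer, Milinanni and Nyquist \cite{EKMN} propose to solve \eqref{eq:ODE} first, with any adaptive solver, and to approximate $\bfS$ afterwards on the grid that the solver returns. Their Peano-Baker series (PBS) formula has error $\calO(\Delta t_{\max}^2)$ on quasi-uniform grids, for models that are smooth in time. The user of an adaptive solver, however, does not choose $\Delta t_{\max}$. The user chooses a tolerance for the state, and the steps are as long as that tolerance permits. It is therefore natural to ask what the tolerance implies about the sensitivities.

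The same issue arises whenever the state alone determines the steps. This is the case for internal numerical differentiation on a frozen grid \cite{Bock}, for \textsc{cvodes} when the sensitivities are left out of the error test \cite{SH}, and for current differentiable solvers \cite{Kidger,SM}. The usual convergence theory for derivatives of Runge-Kutta schemes \cite{Sandu,Walther} is also stated in terms of the step size. Difficulties caused by adaptivity are studied in \cite{EB}. The review \cite{Sapienza} gives an example in which the state is constant at one parameter value, the solver takes very long steps, and the computed derivative is wrong. Thus no bound in terms of the tolerance can hold at every parameter value.

We ask instead what happens \emph{on average over the parameters}. Our answer concerns models that are analytic in $(\bfx,\bfp)$ and satisfy a one-sided Lipschitz condition in a complex tube, with steps that are not too long relative to the one-sided Lipschitz constant. It is stated in terms of the accuracy that the solver actually attains on each step, measured by the error in $\dot\bfx$ and by the defect. For sensitivities computed by Radau collocation we prove the following.
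\begin{enumerate}
\item If the error per unit step is at most $\eps$, the mean sensitivity error is $\calO(\eps\log^2(1/\eps))$, and this order is optimal over the class of models.
\item If the error per step is at most $\eta$ and there are at most $K_*$ steps, it is $\calO(K_*\eta\log^4(1/\eta))$.
\item If only the sum of the errors over all steps is at most $\theta$, it is $\calO(\sqrt\theta\log(1/\theta))$, and the square root cannot be removed.
\end{enumerate}
The corresponding bounds for the state are $T\eps$, $K_*\eta$ and $\theta$. Local error control therefore carries over to the sensitivities, up to logarithms, whereas control of the accumulated error does not. Nothing is assumed about how the grid depends on $\bfp$.

We are not aware of earlier bounds of this kind. The closest work in spirit is that of Stuart \cite{Stuart}, who proves convergence of adaptive solvers, for the state, with high probability over the choice of problem. If a single grid were used for all $\bfp$, a loss of $\log^2(1/\eps)$ would follow from Markov's inequality for polynomials. The difficulty here is that there is a continuum of grids, and each is known to be accurate at only one parameter value. We use the fact that the time intervals containing a given instant can be reduced to three nested families. The sets of parameters for which these intervals are acceptable steps are then nested too. Bernstein's inequality on one compact subset of the line is due to Baran and Totik; see \cite{KNT}. We prove a version that holds for a whole nested family of sets at once (Lemma~\ref{lem:max}). Its proof combines the Takenaka-Malmquist rational functions \cite{Walsh} with a log-determinant argument from sequential regression \cite{LW}.

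Sections~\ref{subsec:motivation} and \ref{subsec:notation} contain the motivation and the notation. In Section~\ref{sec:problem} we formulate the problem, and in Section~\ref{sec:method} we describe the method. The results are stated in Section~\ref{sec:error}. The upper bounds are proved in Section~\ref{sec:proof} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists some open questions.

\subsection{Motivation}\label{subsec:motivation}

The application in \cite{EKMN} is Markov chain Monte Carlo sampling for models in systems biology, where the sensitivities are used to construct proposals. They are evaluated at a very large number of random parameter values, and an occasional poor approximation only leads to a poor proposal. The mean error under the sampling distribution is therefore a natural measure of accuracy. The models are often stiff, high-dimensional and driven by inputs such as spike trains. For this reason we want bounds that involve neither the dimension, nor the norm of the Jacobian, nor any time derivative of $f$.

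\subsection{Notation}\label{subsec:notation}

Vectors and matrices are written in bold, and hats denote approximations. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $\bfe_j$ is the $j$th unit vector. An integer $q\ge1$ is fixed throughout. The letter $C$ denotes constants that depend \emph{only} on $q$.

For a continuous $\bfv:[0,T]\to\bR^{n_x}$ and a closed interval $I\subset[0,T]$, possibly a single point, let
\[
\omega_I(\bfv)=\min_{\deg\mathbf{P}<q}\ \max_{t\in I}\|\bfv(t)-\mathbf{P}(t)\|
\]
be the distance on $I$ from $\bfv$ to the polynomials of degree less than $q$. This is a seminorm in $\bfv$. It is bounded by the supremum norm and increases with $I$. Rescaling $I$ to $[0,1]$ shows that it is jointly continuous in $\bfv$ and the endpoints of $I$.

\section{Problem Formulation}\label{sec:problem}

Let $\bfx(t,\bfp)\in\bR^{n_x}$ solve \eqref{eq:ODE}, for $\bfp$ in a compact box $\calP\subset\bR^{n_p}$. The columns $\bfS^j=\partial\bfx/\partial p_j$ of the sensitivity matrix satisfy
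\begin{equation}\label{eq:sens}
\dot\bfS^j=\bfA\bfS^j+\bfB^j,\qquad \bfS^j(0)=0,
\end{equation}
where $\bfA=\nabla_xf$ and $\bfB=\nabla_pf$ are evaluated along the solution.

Let $0<c_1<\dots<c_q=1$ be the nodes of the $q$-stage Radau IIA method. For a grid $0=t_0<\dots<t_K=T$ we write $I_k=[t_k,t_{k+1}]$, $\Delta t_k=t_{k+1}-t_k$ and $t_{k,i}=t_k+c_i\Delta t_k$.

\begin{definition}
A \emph{solver output} at $\bfp$ consists of a grid and a continuous function $\hat\bfx:[0,T]\to\bR^{n_x}$, with $\hat\bfx(0)=\bfx_0$, that is a polynomial of degree at most $q$ on each $I_k$. Its \emph{error per unit step} on $I_k$ is
\begin{equation}\label{eq:epsk}
\eps_k=\max_{t\in I_k}\|\dot\bfx(t,\bfp)-\dot{\hat\bfx}(t)\|
+\max_{1\le i\le q}\|\dot{\hat\bfx}(t_{k,i})-f(t_{k,i},\hat\bfx(t_{k,i}),\bfp)\|,
\end{equation}
where $\dot{\hat\bfx}$ is the derivative of the polynomial belonging to $I_k$. Its \emph{error per step} is $\Delta t_k\eps_k$, and its \emph{accumulated error} is $\Theta=\sum_k\Delta t_k\eps_k$.
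\end{definition}

The second term in \eqref{eq:epsk} is the defect at the nodes. It follows from the definition that
\begin{equation}\label{eq:basic}
\omega_{I_k}(\dot\bfx(\cdot,\bfp))\le\eps_k,\qquad
\max_{t\in[0,T]}\|\bfx(t,\bfp)-\hat\bfx(t)\|\le\Theta .
\end{equation}

The problem is to compute approximations $\hat\bfS_k$ of $\bfS(t_k)$ from a solver output, with a fixed number of Jacobian evaluations per step, and to bound
\[
E^j=\max_{0\le k\le K}\|\bfS^j(t_k)-\hat\bfS^j_k\|
\]
in terms of the $\eps_k$. This cannot be done at every $\bfp$. For $\dot x=p\chi(t)$ and $p=0$, a single step reproduces the state exactly, but $S(T)=\int_0^T\chi$ is not determined by a few values of $\chi$.

We therefore fix a continuously differentiable probability density $\mu$ on $\calP$ and study $\bE_\mu E^j=\int_\calP E^j\mu\,d\bfp$, where one solver output has been chosen for each $\bfp$. The choice is arbitrary. If it is not measurable, the integral is understood as an upper integral.

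\section{Approximation of $\bfS$ by Summing the Peano-Baker Series}\label{sec:method}

The formulas of \cite{EKMN} do not admit a bound in terms of the $\eps_k$, even on average. Consider
\begin{equation}\label{eq:example}
\dot x=-x+p(1+t),\qquad x(0)=0,\qquad T=1 .
\end{equation}
Here $x=pt$, so for every $p$ there is a one-step output with $\eps_0=0$, and $S(1)=1$. On this grid the exponential formula of \cite{EKMN} gives $1-e^{-1}$ and the PBS formula gives $3/2$. The refinement rule of \cite{EKMN} uses ten sub-steps. The sub-step starting at $t$ maps $t+w$ to
\[
(t+0.1)+0.905\,w+0.00025125\,t+0.000251375,
\]
so the final error exceeds $2.5\cdot10^{-4}$.

A remedy is to sum the discretised series instead of truncating it. Let $\mathsf a=(a_{il})$ be the coefficient matrix of the Radau IIA method. It is characterised by
\begin{equation}\label{eq:quad}
\int_0^{c_i}P(s)\,ds=\sum_{l=1}^qa_{il}P(c_l)\qquad\text{whenever }\deg P<q .
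\end{equation}
Let $\hat\bfA_{k,l}$ and $\hat\bfB_{k,l}$ be the Jacobians $\nabla_xf$ and $\nabla_pf$ at $(t_{k,l},\hat\bfx(t_{k,l}),\bfp)$. Applying this quadrature to the iterated integrals of the Peano-Baker series gives the terms
\[
\hat{\mathbf I}_{0,i}=\idI,\qquad
\hat{\mathbf I}_{n+1,i}=\Delta t_k\sum_{l=1}^qa_{il}\hat\bfA_{k,l}\hat{\mathbf I}_{n,l}.
\]
These are the terms of a Neumann series. Its sum can be obtained by solving one linear system, which makes sense also on long steps where the series diverges. Including the forcing term leads to Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Summed Peano-Baker series (Radau collocation) for $\bfS$}\label{alg}
\begin{algorithmic}[1]
\Require a solver output $t_0,\dots,t_K$, $\hat\bfx$
\State $\hat\bfS_0=0$
\For{$k\in\{0,\dots,K-1\}$}
\State solve $\bfY_i=\hat\bfS_k+\Delta t_k\sum_{l=1}^qa_{il}\bigl(\hat\bfA_{k,l}\bfY_l+\hat\bfB_{k,l}\bigr)$, $\ i=1,\dots,q$
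\State $\hat\bfS_{k+1}=\bfY_q$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm is the classical Radau IIA method \cite{HW} applied to \eqref{eq:sens}; our contribution is its analysis on grids chosen for the state. Each step needs one factorisation of a matrix of size $qn_x$, shared by all columns of $\bfS$. It is exact for \eqref{eq:example}.

\begin{remark}\label{rem:IND}
Suppose that the solver is itself the $q$-stage Radau IIA method and that $\hat\bfx$ is its collocation polynomial. Then the defect in \eqref{eq:epsk} vanishes. Differentiating the collocation equations shows that $\hat\bfS_k$ is the derivative of $\hat\bfx(t_k)$ with respect to $\bfp$, with the grid held fixed. The results below thus also cover differentiation through this solver.
\end{remark}

\section{Error Analysis of the Approximation of $\bfS$}\label{sec:error}

We make two assumptions. The first quantifies the analytic dependence on the parameters, as is customary for parametric ODEs \cite{HS}. For $R>0$ let $\calP_R=\{\bfz\in\bC^{n_p}:\operatorname{dist}(\bfz,\calP)<R\}$.

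\begin{assumption}\label{as:analytic}
There are $M,R>0$, with $R$ at most the shortest side of $\calP$, such that $\dot\bfx$ extends to a continuous function on $[0,T]\times\calP_R$ that is holomorphic in the parameters and satisfies $\|\dot\bfx\|\le M$.
\end{assumption}

Integration in time then extends $\bfx$ to the same set.

\begin{assumption}\label{as:stable}
There are $r>0$ and $\nu\ge0$ such that $f$ extends continuously, and holomorphically in its last two arguments, to the tube
\[
\{(t,\bfx(t,\bfz)+\bfy,\bfz):\ t\in[0,T],\ \bfz\in\calP_R,\ \bfy\in\bC^{n_x},\ \|\bfy\|<r\},
\]
and there $\operatorname{Re}\langle\bfv,\nabla_xf\,\bfv\rangle\le\nu\|\bfv\|^2$ for all $\bfv\in\bC^{n_x}$.
\end{assumption}

Both assumptions hold, with some constants, if $f$ is continuous, and holomorphic in $(\bfx,\bfp)$, in a complex neighbourhood of the real solutions. This includes mass-action models with continuous inputs. The constant $\nu$ need not grow with the stiffness. For example, let $f=-p\mathbf{D}\bfx+\bfv(t)$ and $\calP=[1,2]$, where $\mathbf D$ is symmetric and positive semidefinite and $\|\bfv\|\le1$. Then we can take $\nu=0$, $R=1$ and $M=3\|\mathbf D\|(\|\bfx_0\|+T)+1$.

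A solver output is called \emph{admissible} if $\|\bfx-\hat\bfx\|\le r/2$ on $[0,T]$ and $\nu\Delta t_k\le\gamma_q$ for all $k$. Here $\gamma_q>0$ is the constant of Lemma~\ref{lem:step}, which depends only on $q$. The step restriction is void when $\nu=0$. The density $\mu$ enters the estimates through
\[
\kappa_j=\frac1R+\int_\calP\Bigl|\frac{\partial\mu}{\partial p_j}\Bigr|\,d\bfp .
\]
The integral is zero for the uniform density. In general it measures the inverse width of $\mu$ in the $j$th direction.

The first result does not involve any numerical method. Define
\begin{equation}\label{eq:m}
m^j_\eps(t,\bfp)=\max\bigl\{\omega_I(\dot\bfS^j(\cdot,\bfp)):\ t\in I\subset[0,T],\ \ \omega_I(\dot\bfx(\cdot,\bfp))\le\eps\bigr\}.
\end{equation}
This is the worst resolution of the sensitivity over all steps that contain $t$ and resolve the state to within $\eps$. By compactness of the set of intervals, $m^j_\eps$ is upper semicontinuous, and hence Borel.

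\begin{theorem}\label{thm:resolve}
Suppose Assumption~\ref{as:analytic} holds. For every $j$, every $t\in[0,T]$ and every $0<\eps\le M/2$,
\[
\bE_\mu\,m^j_\eps(t,\cdot)\le C\kappa_j\,\eps\log^2(M/\eps).
\]
\end{theorem}

The main theorem turns this into a bound for the computed sensitivities.

\begin{theorem}\label{thm:error}
Suppose Assumptions~\ref{as:analytic} and \ref{as:stable} hold, and let an admissible solver output be given for every $\bfp\in\calP$. Then Algorithm~\ref{alg} is well defined, and the following holds for every $j$.
\begin{enumerate}
\item[(a)] If $0<\eps\le M/2$ and $\eps_k\le\eps$ on every step of every output, then
\[
\bE_\mu E^j\le Ce^{C\nu T}\kappa_j\,T\eps\,\log^2(M/\eps).
\]
\item[(b)] If $0<\eta\le MT/2$, every output has at most $K_*$ steps, and $\Delta t_k\eps_k\le\eta$ on each of them, then
\[
\bE_\mu E^j\le Ce^{C\nu T}\kappa_j\,K_*\eta\,\log^4(MT/\eta).
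\]
\item[(c)] If $0<\theta\le MT/4$ and $\Theta\le\theta$ for every output, then
\[
\bE_\mu E^j\le Ce^{C\nu T}\kappa_j\sqrt{MT\theta}\,\log(MT/\theta).
\]
\end{enumerate}
\end{theorem}

The constant $C$ does not depend on $n_x$ or $n_p$, and in (a) and (b) the bound $M$ appears only under the logarithm.

Since \eqref{eq:m} is a maximum over all steps, the exceptional parameters can be described independently of the solver. Let $E^j_\eps(\bfp)$ be the supremum of the error $E^j$ of Algorithm~\ref{alg} over all admissible outputs at $\bfp$ with $\max_k\eps_k\le\eps$.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as:analytic} and \ref{as:stable} hold. For almost every $\bfp\in\calP$,
\[
E^j_\eps(\bfp)=\calO(\eps\log^4(1/\eps))\qquad\text{as }\eps\to0 .
\]
For $0<\beta<1$, the set of $\bfp$ at which $E^j_\eps(\bfp)$ is not $\calO(\eps^\beta)$ has Hausdorff dimension at most $n_p-1+\beta$. In particular, $E^j_\eps(\bfp)\to0$ outside a set of dimension at most $n_p-1$.
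\end{corollary}

The lower bounds hold for a wide class of methods. A \emph{sampling method} is specified by finitely many nodes $c'_1,\dots,c'_n\in[0,1]$. It computes $\hat\bfS_K$ as an arbitrary function of $\bfp$, the solver output, and the functions $f(t_k+c'_i\Delta t_k,\cdot,\cdot)$. Examples are Algorithm~\ref{alg}, the PBS formula, and any Runge-Kutta method with nodes in $[0,1]$ applied to \eqref{eq:sens}.

\begin{theorem}\label{thm:lower}
Let $n_x=n_p=1$, $T=1$, $\calP=[0,1]$ and $\mu=1$, and fix a sampling method. There is $c>0$ such that the following holds for all sufficiently small $\eps$ and $\theta$. In both parts, the model satisfies Assumptions~\ref{as:analytic} and \ref{as:stable} with $M=R=1$ and $\nu=0$.
\begin{enumerate}
\item[(a)] There are a model, depending on $\eps$, and admissible outputs with $\max_k\eps_k\le\eps$, for which $\bE_\mu E^1\ge c\,\eps\log^2(1/\eps)$.
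\item[(b)] There are a model, depending on $\theta$, and admissible outputs with $\Theta\le\theta$, for which $\bE_\mu E^1\ge c\sqrt\theta$.
\end{enumerate}
\end{theorem}

\section{Proof of the Error Estimates}\label{sec:proof}

We begin with the polynomial inequality and deduce Theorem~\ref{thm:resolve} from it. We then bound the error of Algorithm~\ref{alg} at a fixed parameter value, and finally combine the two.

\subsection{A maximal Bernstein inequality}

\begin{lemma}\label{lem:max}
Let $N\ge1$ be an integer, let $H>0$, and let $\ell:[-1,1]\to\bR$ be bounded and Borel. There is a Borel function $g\ge0$ on $[-1,1]$ such that
\begin{equation}\label{eq:gint}
\int_{-1}^1g(z)\,dz\le3\pi N\log(2+H^2)
\end{equation}
and the following holds. If $z\in[-1,1]$ and $P$ is a real polynomial of degree at most $N$ with
\[
|P|\le H\ \text{ on }[-1,1],\qquad |P|\le1\ \text{ on }\{w:\ell(w)\ge\ell(z)\},
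\]
then $|P'(z)|\le g(z)$.
\end{lemma}

\begin{proof}
Let $\bfv(z)\in\bR^N$ be the vector of Legendre polynomials of degree less than $N$, orthonormal on $[-1,1]$. Put $\delta=(1+H^2)^{-1}$ and
\[
\bfG(s)=\delta\idI+\int_{\{\ell\ge s\}}\bfv(w)\bfv(w)^{\mathrm T}dw,\qquad
g(z)=3\pi\,\bfv(z)^{\mathrm T}\bfG(\ell(z))^{-1}\bfv(z).
\]

\emph{The integral of $g$.} The function $\ell_n=2^{-n}\lfloor2^n\ell\rfloor$ takes finitely many values $s_1>\dots>s_J$. Set $\bfG_0=\delta\idI$ and $\bfG_i=\bfG(s_i)$. Then $\bfG_J=(1+\delta)\idI$, and $\bfG_i-\bfG_{i-1}$ is the integral of $\bfv\bfv^{\mathrm T}$ over $\{\ell_n=s_i\}$. The eigenvalues $\lambda$ of $\bfG_i^{-1}\bfG_{i-1}$ are positive and satisfy $1-\lambda\le-\log\lambda$. Hence
\begin{align*}
\int_{-1}^1\bfv(z)^{\mathrm T}\bfG(\ell_n(z))^{-1}\bfv(z)\,dz
&=\sum_{i=1}^J\operatorname{tr}\bigl(\idI-\bfG_i^{-1}\bfG_{i-1}\bigr)\\
&\le\sum_{i=1}^J\log\frac{\det\bfG_i}{\det\bfG_{i-1}}=N\log(2+H^2).
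\end{align*}
As $n\to\infty$, the sets $\{\ell\ge\ell_n(z)\}$ decrease to $\{\ell\ge\ell(z)\}$, so $\bfG(\ell_n(z))\to\bfG(\ell(z))$. Thus $g$ is Borel, and Fatou's lemma gives \eqref{eq:gint}.

\emph{The pointwise bound.} Fix $z$ and $P$ as in the statement. We may assume that $P$ has degree $d\ge1$. The weight $(1+P^2)^{-1}$ is at least $\delta$ on $[-1,1]$ and at least $1/2$ on $\{\ell\ge\ell(z)\}$. Let $Q$ be a complex polynomial of degree less than $N$. Expanding $Q$ in Legendre polynomials and using the Cauchy-Schwarz inequality for the matrix $\bfG(\ell(z))$, we get
\begin{equation}\label{eq:CS}
|Q(z)|^2\le\frac{g(z)}{3\pi}\Bigl(\delta\int_{-1}^1|Q|^2+\int_{\{\ell\ge\ell(z)\}}|Q|^2\Bigr)
\le\frac{g(z)}{\pi}\int_\bR\frac{|Q|^2}{1+P^2}.
\end{equation}

It remains to choose $Q$. The polynomial $1+\mathrm iP$ has no real zeros. Reflecting in the real axis those that lie in the upper half-plane, we obtain a polynomial $F$ of degree $d$ with $|F|^2=1+P^2$ on $\bR$. Its zeros $\zeta_1,\dots,\zeta_d$ satisfy $y_l:=-\operatorname{Im}\zeta_l>0$. Let
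\[
\phi_l(w)=\sqrt{\frac{y_l}{\pi}}\,\frac1{w-\zeta_l}\prod_{i<l}\frac{w-\bar\zeta_i}{w-\zeta_i},\qquad l=1,\dots,d .
\]
Each $\phi_l$ has norm one in $L^2(\bR)$. For $i<l$, the product $\phi_l\bar\phi_i$ agrees on $\bR$ with a rational function that is $\calO(|w|^{-2})$ and has no poles in the closed upper half-plane. Its integral is therefore zero, and the $\phi_l$ are orthonormal.

Each $F\phi_l$ is a polynomial of degree less than $d$. Take $Q=F\sum_l\overline{\phi_l(z)}\,\phi_l$ and put $k=\sum_l|\phi_l(z)|^2$. Then $|Q(z)|^2=(1+P(z)^2)k^2$, and the last integral in \eqref{eq:CS} equals $k$. Thus $g(z)\ge\pi k(1+P(z)^2)$. On the other hand, the partial fraction expansion of the logarithmic derivative of $1+\mathrm iP$ gives
\[
\frac{|P'(z)|}{1+P(z)^2}=\Bigl|\operatorname{Im}\frac{\mathrm iP'(z)}{1+\mathrm iP(z)}\Bigr|
\le\sum_{l=1}^d\frac{y_l}{|z-\zeta_l|^2}=\pi k .
\]
Hence $|P'(z)|\le g(z)$.
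\end{proof}

\subsection{Resolution of the sensitivities}

Fix $j$. By a \emph{segment} we mean a closed line segment $\Sigma\subset\calP$ that is parallel to $\bfe_j$ and has length between $R/2$ and $R$.

\begin{lemma}\label{lem:average}
If a Borel function $\varphi\ge0$ satisfies $\int_\Sigma\varphi\,dp_j\le G$ for every segment $\Sigma$, then $\bE_\mu\varphi\le2\kappa_jG$.
\end{lemma}

\begin{proof}
The intersection of $\calP$ with a line parallel to $\bfe_j$, if nonempty, can be divided into segments. On each of them,
\[
\int_\Sigma\varphi\mu\,dp_j\le G\max_\Sigma\mu
\le G\int_\Sigma\Bigl(\frac2R\,\mu+\Bigl|\frac{\partial\mu}{\partial p_j}\Bigr|\Bigr)dp_j .
\]
Sum over the segments and integrate over the other coordinates.
\end{proof}

For a segment with midpoint $\bfp_*$ and length $2\varrho$, define $\bfu(z)=\dot\bfx(\cdot,\bfp_*+\varrho z\bfe_j)$. This is a continuous function of $t$ that depends holomorphically on $z$ for $|z|<2$. It is bounded by $M$ and is real for $z\in[-1,1]$. Primes denote derivatives with respect to $z$. Since $\bfu'=\varrho\dot\bfS^j$ and $dp_j=\varrho\,dz$, an integral of seminorms of $\dot\bfS^j$ over $\Sigma$ equals the integral of the same seminorms of $\bfu'$ over $[-1,1]$.

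Let $\bfu_N$ be the Taylor polynomial of $\bfu$ of degree $N$ at $z=0$. The $n$th Taylor coefficient is real and bounded by $2^{-n}M$. For $z\in[-1,1]$ we thus have, uniformly in $t$,
\begin{equation}\label{eq:taylor}
\|\bfu_N\|\le2M,\qquad\|\bfu-\bfu_N\|\le2^{-N}M,\qquad\|\bfu'-\bfu_N'\|\le(N+2)2^{-N}M .
\end{equation}
Cauchy's estimate also gives $\|\bfu'\|\le M$. Let $m_\eps(t,z)$ be defined as in \eqref{eq:m}, with $\bfu(z)$ and $\bfu'(z)$ in place of $\dot\bfx$ and $\dot\bfS^j$.

\begin{lemma}\label{lem:segment}
For every segment, every $t\in[0,T]$ and every $0<\eps\le M/2$,
\[
\int_{-1}^1m_\eps(t,z)\,dz\le C\eps\log^2(M/\eps).
\]
\end{lemma}

\begin{proof}
Consider first one of the three nested families
\[
J_s=[t-s,t],\qquad J_s=[t,t+s],\qquad J_s=[t-s,t+s],
\]
where $s\ge0$ is such that $J_s\subset[0,T]$. Let $\ell(z)$ be the largest $s$ with $\omega_{J_s}(\bfu(z))\le\eps$. It exists by continuity, since $\omega_{J_0}=0$. The set $\{\ell\ge s\}=\{z:\omega_{J_s}(\bfu(z))\le\eps\}$ is closed, so $\ell$ is Borel. Let $g$ be given by Lemma~\ref{lem:max} with $N=\lceil\log_2(M/\eps)\rceil$ and $H=M/\eps$.

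Fix $z$ and write $\omega=\omega_{J_{\ell(z)}}$. By the Hahn-Banach theorem there is a real linear functional $\psi$ with $|\psi|\le\omega$ and $\psi(\bfu_N'(z))=\omega(\bfu_N'(z))$. Put $P(w)=\psi(\bfu_N(w))/(2\eps)$. By \eqref{eq:taylor}, $|P|\le H$ on $[-1,1]$. If $\ell(w)\ge\ell(z)$, then $\omega(\bfu(w))\le\eps$, and so $|P(w)|\le1$. Lemma~\ref{lem:max} and \eqref{eq:taylor} now give
\begin{equation}\label{eq:chain}
\max\bigl\{\omega_{J_s}(\bfu'(z)):\omega_{J_s}(\bfu(z))\le\eps\bigr\}
=\omega(\bfu'(z))\le2\eps g(z)+(N+2)\eps .
\end{equation}
By \eqref{eq:gint}, the right-hand side has integral at most $C\eps\log^2(M/\eps)$.

Now let $I=[a,b]$ be any interval containing $t$. By symmetry we may assume $s:=b-t\le t-a$. Put $I'=[a,t]$ and $I''=[t-s,t+s]$. We claim that, for every continuous $\bfv$,
\begin{equation}\label{eq:glue}
\omega_I(\bfv)\le6^q\bigl(\omega_{I'}(\bfv)+\omega_{I''}(\bfv)\bigr).
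\end{equation}
Let $\mathbf P_1$ and $\mathbf P_2$ be best approximations of $\bfv$ on $I'$ and $I''$. On $[t-s,t]$ we have $\|\mathbf P_1-\mathbf P_2\|\le\omega_{I'}(\bfv)+\omega_{I''}(\bfv)$. By Chebyshev's bound on the growth of polynomials, the same holds on $[t,t+s]$ with an extra factor $6^{q-1}$. Using $\mathbf P_1$ on all of $I$ proves \eqref{eq:glue}.

Both $I'$ and $I''$ are subintervals of $I$, and each belongs to one of the three families. If $\omega_I(\bfu(z))\le\eps$, then \eqref{eq:chain} applies to both. Hence $m_\eps(t,z)$ is at most $6^q$ times the sum of the three bounds \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolve}]
Combine Lemmas~\ref{lem:average} and \ref{lem:segment}.
\end{proof}

\subsection{The error at a fixed parameter value}

We use two standard properties of the Radau IIA method \cite[Theorems IV.12.9 and IV.14.5]{HW}.
\begin{enumerate}
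\item[(R1)] The weights $b_i=a_{qi}$ are nonnegative and sum to one, and the matrix with entries $\mathsf m_{il}=b_ia_{il}+b_la_{li}-b_ib_l$ is positive semidefinite.
\item[(R2)] The matrix $\mathsf a$ is invertible, and there is a positive diagonal matrix $\mathsf D$ such that the symmetric part of $\mathsf D\mathsf a^{-1}$ is positive definite.
\end{enumerate}
The next lemma is a version of the usual B-stability estimates.

\begin{lemma}\label{lem:step}
There is $\gamma_q>0$ with the following property. Let $h>0$, $\sigma\ge0$ and $\nu h\le\gamma_q$. Suppose that real vectors satisfy
\[
\bfW_i=\bfw+\bfd_i+h\sum_{l}a_{il}\bfF_l,\qquad
\langle\bfW_i,\bfF_i\rangle\le\nu\|\bfW_i\|^2+\sigma^2,\qquad i=1,\dots,q .
\]
Then
\begin{equation}\label{eq:stage}
\max_i\|\bfW_i\|\le C\bigl(\|\bfw\|+\max_i\|\bfd_i\|+\sqrt h\,\sigma\bigr).
\end{equation}
If all $\bfd_i=0$, then also
\begin{equation}\label{eq:energy}
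\|\bfW_q\|^2\le(1+C\nu h)\|\bfw\|^2+Ch\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $h\bfF_i=\sum_l(\mathsf a^{-1})_{il}(\bfW_l-\bfw-\bfd_l)$. Take the inner product with $\mathsf D_{ii}\bfW_i$ and sum over $i$. With $W=\max_i\|\bfW_i\|$, property (R2) gives
\[
W^2\le CW\bigl(\|\bfw\|+\max_i\|\bfd_i\|\bigr)+Ch(\nu W^2+\sigma^2).
\]
If $\gamma_q$ is small enough, this implies \eqref{eq:stage}. If all $\bfd_i=0$, expanding $\|\bfw+h\sum_lb_l\bfF_l\|^2$ gives
\[
\|\bfW_q\|^2=\|\bfw\|^2+2h\sum_ib_i\langle\bfW_i,\bfF_i\rangle-h^2\sum_{i,l}\mathsf m_{il}\langle\bfF_i,\bfF_l\rangle .
\]
By (R1) this is at most $\|\bfw\|^2+2h(\nu W^2+\sigma^2)$, and \eqref{eq:energy} follows from \eqref{eq:stage}.
\end{proof}

Algorithm~\ref{alg} evaluates the Jacobians along $\hat\bfx$ instead of $\bfx$. At the node $t_{k,i}$ this changes the right-hand side of \eqref{eq:sens} by
\[
\bfrho_{k,i}=(\hat\bfA_{k,i}-\bfA)\bfS^j+\hat\bfB^j_{k,i}-\bfB^j .
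\]
In a stiff problem $\bfrho_{k,i}$ need not be small. The next lemma shows that it is absorbed by the dissipation.

\begin{lemma}\label{lem:jac}
Suppose Assumptions~\ref{as:analytic} and \ref{as:stable} hold and the output is admissible. Then, for all $\bfw\in\bR^{n_x}$,
\[
\langle\bfw,\hat\bfA_{k,i}\bfw-\bfrho_{k,i}\rangle\le\nu\|\bfw\|^2+\sigma_k^2,
\qquad\sigma_k^2=\frac9{R^2}\bigl(\nu\Theta^2+\eps_k\Theta\bigr).
\]
\end{lemma}

\begin{proof}
Put $t=t_{k,i}$ and $\bfy=\hat\bfx(t)-\bfx(t,\bfp)$. For complex $|s|<2$ and $|\zeta|<R$ define
\[
\Gamma(s,\zeta)=\nu\idI-\nabla_xf\bigl(t,\bfx(t,\bfp+\zeta\bfe_j)+s\bfy,\bfp+\zeta\bfe_j\bigr).
\]
This function is holomorphic, and its Hermitian part $\Gamma^{\mathrm h}$ is positive semidefinite. Let $\calQ_s(\bfv)=\langle\bfv,\Gamma^{\mathrm h}(s,0)\bfv\rangle$. It is nonnegative and harmonic in $s$, so Harnack's inequality gives $\calQ_s\le3\calQ_0\le9\calQ_1$ for $s\in[0,1]$.

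For $0<R'<R$, the power series of $\Gamma$ in $\zeta$ shows that
\[
\partial_\zeta\Gamma(s,0)=\frac1{\pi R'}\int_0^{2\pi}\Gamma^{\mathrm h}(s,R'e^{\mathrm i\alpha})\,e^{-\mathrm i\alpha}\,d\alpha .
\]
Use the Cauchy-Schwarz inequality and the mean value property, and let $R'\to R$. This gives Carath\'eodory's inequality
\[
|\langle\bfw,\partial_\zeta\Gamma(s,0)\bfy\rangle|\le\frac2R\,\calQ_s(\bfw)^{1/2}\calQ_s(\bfy)^{1/2}.
\]
By the chain rule, $\bfrho_{k,i}$ is the derivative with respect to $p_j$, at fixed $\bfy$, of $f(t,\bfx(t,\bfp)+\bfy,\bfp)-f(t,\bfx(t,\bfp),\bfp)$. Hence $\bfrho_{k,i}=-\int_0^1\partial_\zeta\Gamma(s,0)\bfy\,ds$. Moreover, by \eqref{eq:epsk} and \eqref{eq:basic},
\[
\int_0^1\calQ_s(\bfy)\,ds=\nu\|\bfy\|^2-\langle\bfy,f(t,\hat\bfx(t),\bfp)-\dot\bfx(t,\bfp)\rangle\le\nu\Theta^2+\eps_k\Theta .
\]
Together these give $|\langle\bfw,\bfrho_{k,i}\rangle|\le2\sigma_k\calQ_1(\bfw)^{1/2}\le\calQ_1(\bfw)+\sigma_k^2$. Since $\langle\bfw,\hat\bfA_{k,i}\bfw\rangle=\nu\|\bfw\|^2-\calQ_1(\bfw)$, the claim follows.
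\end{proof}

\begin{lemma}\label{lem:fixed}
Suppose Assumptions~\ref{as:analytic} and \ref{as:stable} hold and the output is admissible. Then Algorithm~\ref{alg} is well defined, and
\[
E^j\le Ce^{C\nu T}\Bigl(\Omega^j+\frac\Theta R\Bigr),\qquad
\Omega^j=\sum_k\Delta t_k\,\omega_{I_k}(\dot\bfS^j(\cdot,\bfp)).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:stage} with $\bfF_l=\hat\bfA_{k,l}\bfW_l$ and with $\bfw$, $\bfd_i$ and $\sigma$ equal to zero. This shows that the linear system in Algorithm~\ref{alg} is nonsingular.

By \eqref{eq:quad},
\[
\bfS^j(t_{k,i})=\bfS^j(t_k)+\bfd_{k,i}+\Delta t_k\sum_la_{il}\dot\bfS^j(t_{k,l}),\qquad
\|\bfd_{k,i}\|\le C\Delta t_k\,\omega_{I_k}(\dot\bfS^j).
\]
The errors $\bfw_k=\bfS^j(t_k)-\hat\bfS^j_k$ and $\bfW_i=\bfS^j(t_{k,i})-\bfY^j_i$ therefore satisfy
\[
\bfW_i=\bfw_k+\bfd_{k,i}+\Delta t_k\sum_la_{il}\bigl(\hat\bfA_{k,l}\bfW_l-\bfrho_{k,l}\bigr),\qquad\bfw_{k+1}=\bfW_q,\qquad\bfw_0=0 .
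\]
This recursion is linear. Write $\bfw_k=\bfw_k^{(1)}+\bfw_k^{(2)}$, where the first part solves it with all $\bfrho_{k,l}$ set to zero and the second with all $\bfd_{k,i}$ set to zero.

For the first part we use linearity again within each step. We apply \eqref{eq:energy} to the contribution of $\bfw_k^{(1)}$ and \eqref{eq:stage} to that of the $\bfd_{k,i}$, both with $\sigma=0$. This gives
\[
\|\bfw_{k+1}^{(1)}\|\le(1+C\nu\Delta t_k)\|\bfw_k^{(1)}\|+C\Delta t_k\,\omega_{I_k}(\dot\bfS^j).
\]
For the second part, Lemma~\ref{lem:jac} and \eqref{eq:energy} give
\[
\|\bfw_{k+1}^{(2)}\|^2\le(1+C\nu\Delta t_k)\|\bfw_k^{(2)}\|^2+C\Delta t_k\sigma_k^2 .
\]
Since $\sum_k\Delta t_k\sigma_k^2=9(1+\nu T)\Theta^2/R^2$, iterating the two inequalities proves the lemma.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
In the three cases, $\Theta$ is at most $T\eps$, $K_*\eta$ and $\theta$, respectively. The term $\Theta/R$ in Lemma~\ref{lem:fixed} is thus within the claimed bounds, and it remains to estimate the mean of $\Omega^j$.

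(a) By \eqref{eq:basic}, $\omega_{I_k}(\dot\bfS^j)\le m^j_\eps(t,\bfp)$ for all $t\in I_k$. Hence
\begin{equation}\label{eq:V}
\Omega^j\le V_\eps(\bfp):=\int_0^Tm^j_\eps(t,\bfp)\,dt .
\end{equation}
The claim follows from Theorem~\ref{thm:resolve} and Tonelli's theorem.

(b) Call a division of $[0,T]$ into $K_*$ consecutive closed intervals, possibly degenerate, \emph{feasible} at $\bfp$ if each of them satisfies $|I|\,\omega_I(\dot\bfx(\cdot,\bfp))\le\eta$. The solver's grid gives a feasible division at every $\bfp$. Let $\varphi(\bfp)$ be the maximum of $\sum_I|I|\,\omega_I(\dot\bfS^j(\cdot,\bfp))$ over the feasible divisions. Then $\varphi$ is upper semicontinuous and $\Omega^j\le\varphi$. Put $N=\lceil\log_2(MT/\eta)\rceil$. By Lemma~\ref{lem:average}, it suffices to show that $\int_\Sigma\varphi\,dp_j\le CK_*\eta N^4$ for every segment. We work with the function $\bfu(z)$ of that segment.

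Let $z_i=\cos(i\pi/(4N))$ for $i=0,\dots,4N$, and let $P$ be a real polynomial of degree at most $N$. Bernstein's inequality for the trigonometric polynomial $P(\cos\alpha)$ gives $\max_{[-1,1]}|P|\le2\max_i|P(z_i)|$. Markov's inequality then gives $\max_{[-1,1]}|P'|\le2N^2\max_i|P(z_i)|$. By the Hahn-Banach theorem, for every interval $I$ and every $z\in[-1,1]$,
\begin{equation}\label{eq:markov}
\omega_I(\bfu_N'(z))\le2N^2\max_i\omega_I(\bfu_N(z_i)).
\end{equation}
Choose a feasible division at each $z_i$, and let $Z$ be the set of all their endpoints. It has at most $10NK_*$ elements. Now let $I$ belong to a feasible division at an arbitrary $z$. We distinguish three cases.
\begin{itemize}
\item The interior of $I$ does not meet $Z$. Then $I$ lies in one interval of each chosen division, so $|I|\,\omega_I(\bfu(z_i))\le\eta$ for all $i$. By \eqref{eq:taylor} and \eqref{eq:markov}, $|I|\,\omega_I(\bfu'(z))\le(4N^2+N+2)\eta$.
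\item We have $|I|\le2\eta/M$. Then $|I|\,\omega_I(\bfu'(z))\le2\eta$, because $\|\bfu'\|\le M$.
\item Otherwise, the interior of $I$ contains some $t\in Z$, and $h_l<|I|\le2h_l$ for some $1\le l\le N$, where $h_l=2^l\eta/M$. Then $|I|\,\omega_I(\bfu'(z))\le2h_l\,m_{\eta/h_l}(t,z)$.
\end{itemize}
Each $t\in Z$ is interior to at most one interval of the division. Therefore
\[
\int_\Sigma\varphi\,dp_j\le CK_*N^2\eta+\sum_{t\in Z}\sum_{l=1}^N2h_l\int_{-1}^1m_{\eta/h_l}(t,z)\,dz .
\]
Since $\eta/h_l=2^{-l}M$, Lemma~\ref{lem:segment} bounds each term of the double sum by $C\eta N^2$. The total is at most $CK_*\eta N^4$.

(c) Put $\Lambda=\log(MT/\theta)>1$ and $\eps=\Lambda^{-1}\sqrt{M\theta/T}$. Then $\eps\le M/2$ and $\log(M/\eps)\le2\Lambda$. The steps with $\eps_k\le\eps$ contribute at most $V_\eps(\bfp)$ to $\Omega^j$. The other steps have total length at most $\theta/\eps$, and $\|\dot\bfS^j\|\le M/R$ by Cauchy's estimate. Hence
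\[
\bE_\mu\Omega^j\le C\kappa_jT\eps\Lambda^2+\frac{M\theta}{R\eps}\le C\kappa_j\sqrt{MT\theta}\,\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In this proof the implied constants may depend on the model. By Lemma~\ref{lem:fixed} and \eqref{eq:V}, $E^j_\eps=\calO(V_\eps+\eps)$. As $V_\eps$ increases with $\eps$, it is enough to consider $\eps=2^{-n}$ with $n$ large. Theorem~\ref{thm:resolve}, for the uniform density, gives
\begin{equation}\label{eq:Vint}
\int_\calP V_{2^{-n}}\,d\bfp=\calO(n^22^{-n}).
\end{equation}
Thus $\sum_n2^nn^{-4}V_{2^{-n}}$ is integrable, and hence finite almost everywhere. This proves the first claim.

By Cauchy's estimates, $\dot\bfx$ and $\dot\bfS^j$ are Lipschitz in $\bfp\in\calP$, uniformly in $t$, with some constant $L$. If $\|\bfp'-\bfp\|\le\eps/L$, then \eqref{eq:m} gives $m^j_{2\eps}(t,\bfp')\ge m^j_\eps(t,\bfp)-\eps$. It follows that $V_{2\eps}(\bfp')\ge V_\eps(\bfp)-T\eps$.

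Let $\mathcal B_n=\{\bfp:V_\eps(\bfp)>\eps^\beta\}$, where $\eps=2^{-n}$. For large $n$ we have $V_{2\eps}\ge\eps^\beta/2$ at all points of $\calP$ within distance $\eps/L$ of $\mathcal B_n$. By \eqref{eq:Vint}, these points form a set of measure $\calO(n^2\eps^{1-\beta})$. A maximal $2\eps/L$-separated subset of $\mathcal B_n$ therefore has $\calO(n^2\eps^{1-\beta-n_p})$ points, and the balls of radius $2\eps/L$ around them cover $\mathcal B_n$. For $d>n_p-1+\beta$, the $d$th powers of all these radii have a finite sum over $n$. The set of points lying in infinitely many $\mathcal B_n$ thus has $d$-dimensional Hausdorff measure zero, and outside it $E^j_\eps=\calO(\eps^\beta)$. Letting $\beta\to0$ gives the last claim.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

Both examples have the form $\dot x=f(t,p)$, $x(0)=0$. Assumption~\ref{as:stable} then holds with $\nu=0$ and any $r$, so we may take $r$ large enough that the outputs are admissible. The two terms in \eqref{eq:epsk} are both bounded by $\max_{I_k}|\dot x-\dot{\hat x}|$.

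The models depend on finitely many signs $\xi_i=\pm1$. Suppose that, at a given $p$, changing one particular sign leaves the data of the method unchanged but always changes $S(1)$ by at least $2a$. Then the error at $p$, averaged over all signs, is at least $a$. After integrating in $p$, we can fix one choice of signs for which $\bE_\mu E^1$ is at least the resulting average.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $J$ be the least integer with $12\cdot8^{-J}\le\eps$. Put $\lambda=8n$, where $n$ is the number of nodes of the method. Let $\tau_i$ be the uniform grid with $\lambda^i$ steps. For $1\le i\le J$, let $\mathcal N_i$ be the set of times sampled by the method on the grids $\tau_0,\dots,\tau_{i-1}$. It has at most $2n\lambda^{i-1}$ points. The function
\[
\chi_i(t)=\min\{1,\lambda^i\operatorname{dist}(t,\mathcal N_i)\}
\]
vanishes on $\mathcal N_i$, has Lipschitz constant $\lambda^i$, and satisfies $\int_0^1\chi_i\ge1-4n/\lambda=1/2$. Define
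\[
f(t,p)=4^{-J}\sin(Jp)\sum_{l=1}^J\xi_l2^{-l}\chi_l(t).
\]
For $|\operatorname{Im}z|<1$ we have $|\sin(Jz)|\le e^J$, so Assumption~\ref{as:analytic} holds with $M=R=1$.

For $0\le i<J$ let $U_i=\{p\in[0,1]:2^{i-J}<|\sin(Jp)|\le2^{i+1-J}\}$. For $p\in U_i$ we use the grid $\tau_i$ and the piecewise linear $\hat x$ with slope
\[
4^{-J}\sin(Jp)\sum_{l\le i}\xi_l2^{-l}\chi_l(t_k)
\]
on $I_k$. For $p$ outside all $U_i$ we use the same definition with $i=0$. In every case,
\[
\eps_k\le2\cdot4^{-J}\,2^{i+1-J}\Bigl(\sum_{l\le i}2^{-l}\lambda^{l-i}+2^{-i}\Bigr)\le12\cdot8^{-J}\le\eps .
\]

Let $p\in U_i$. Neither the output nor the samples of $f$ depend on $\xi_{i+1}$. Changing this sign changes $S(1)$ by at least $4^{-J}2^{-i-1}J|\cos(Jp)|$. The interval $[0,1]$ contains $\lfloor2J/\pi\rfloor$ complete quarter periods of $\sin(Jp)$, and on each of them $|\sin(Jp)|$ runs once through $[0,1]$. Hence
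\[
\int_{U_i}J|\cos(Jp)|\,dp\ge\lfloor2J/\pi\rfloor\,2^{i-J}.
\]
For some choice of signs we thus have
\[
\bE_\mu E^1\ge\sum_{i=0}^{J-1}4^{-J}2^{-i-2}\lfloor2J/\pi\rfloor\,2^{i-J}=\tfrac14\,8^{-J}J\lfloor2J/\pi\rfloor .
\]
Since $\eps/96<8^{-J}\le\eps/12$, this is at least $c\,\eps\log^2(1/\eps)$ for small $\eps$.
\end{proof}

The grids in this example are uniform, and their number of steps is polynomial in $1/\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $J=\lceil\sqrt{2/\theta}\,\rceil$ and $U_i=[(i-1)/J,i/J]$ for $1\le i\le J$. Fix a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes at $0$, $1$ and the nodes of the method, and satisfies $\int_0^1\chi\ge1/2$. Define
\[
f(t,p)=\tfrac12\,\xi_i\,(p-i/J)\,\chi(Jt-i+1),\qquad t\in U_i .
\]
Assumption~\ref{as:analytic} holds with $M=R=1$.

Given $p$, choose $i$ with $p\in U_i$. We cross the time interval $U_i$ in a single step, with $\hat x$ constant. On this step $|f|\le1/(2J)$, so $\Delta t_k\eps_k\le J^{-2}$. On the rest of $[0,1]$ we use the explicit Euler method, on a grid so fine that $\eps_k\le J^{-2}$ for all choices of signs. Then $\Theta\le2J^{-2}\le\theta$.

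Neither the output nor the samples of $f$ depend on $\xi_i$. Changing this sign changes $S(1)$ by $J^{-1}\int_0^1\chi\ge1/(2J)$. For some choice of signs, therefore, $\bE_\mu E^1\ge1/(4J)\ge c\sqrt\theta$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have studied whether sensitivities can be computed after the state, on a grid that was chosen without regard to them. Under Assumptions~\ref{as:analytic} and \ref{as:stable}, and for admissible outputs with error per unit step at most $\eps$, the mean error of Radau collocation is $\calO(\eps\log^2(1/\eps))$. No sampling method has a better order over this class. Convergence fails only on a set of parameters of codimension at least one. This supports the separation of the two computations proposed in \cite{EKMN}, with two qualifications. The truncated series does not share the bound, as \eqref{eq:example} shows, and the solver must control its error locally.

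Several questions remain. We do not know the optimal power of the logarithm in Theorem~\ref{thm:error}(b). Our hypotheses concern the accuracy that the solver attains, and we have not analysed the reliability of the error estimators in particular codes. The quantities $\eps_k$ measure the accuracy of the dense output, so the bounds do not reflect superconvergence at the grid points. Finally, the paper contains no numerical experiments, and it would be useful to measure the distribution of the sensitivity error along Markov chains for models from systems biology.

\end{document}
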